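# What a Perfect Reward Model Is Worth in Asymptotically Minimax Off-policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an off-policy estimator for contextual bandits can gain from a perfect reward model if it must remain minimax when the model is wrong. We use the setting of Wang, Agarwal and Dudík, with known policies, a known context distribution, and rewards of bounded mean and variance. We assume finitely many actions, finite importance-weighted second moments and a model strictly inside the range of means, and we let the sample size $n$ grow.

Under a perfect model, the doubly robust estimator has mean squared error (MSE) up to $V/n$, where $V$ is the weighted noise variance. We show that an estimator with the exact asymptotic minimax constant can improve on this if and only if the context distribution is not purely atomic. We then find the sharp exponent of the improvement. Subject to a worst-case MSE of $M/n$, the best MSE guarantee under a perfect model is $(V/n)\exp\{-(1+o(1))M/(2\widetilde V)\}$ as $M/V\to\infty$. Here $\widetilde V$ is explicit and lies between $V$ and about $1.196V$. For non-atomic contexts, an asymptotically minimax estimator therefore gains a factor exponential in the signal-to-noise ratio.

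## 1 Introduction

In a contextual bandit, a system sees a context, picks an action, and learns the reward of that action only. *Off-policy evaluation* uses the records of a logging policy to estimate the expected reward of a different target policy. Inverse propensity scoring (IPS) reweights the logged rewards. The direct method (DM) trusts a reward model. The doubly robust estimator (DR) [5] corrects DM with reweighted residuals.

Wang, Agarwal and Dudík [17] made two observations about this problem. First, when contexts do not repeat, the minimax MSE contains a term that is absent in multi-armed bandits [7]. Second, DR stays noisy even when the model is perfect, although DM would then be accurate. Their SWITCH estimator responds by using the model where the importance weights are large. Together, the observations raise a question: *how small can the error under a perfect model be, for an estimator that is minimax?*

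Classical theory suggests that nothing can be gained. By Hájek's theorem [6], a locally asymptotically minimax estimator of a scalar cannot be superefficient. In Gaussian models, the worst-case price of doing well at one point was studied by Bickel [2], Brown and Low [3], and Armstrong et al. [1]. However, the efficiency bound is not uniformly attainable when the reward function cannot be learned [11, 10]. The minimax risk then exceeds the local risk at the model, and we show that an estimator can spend the difference.

Other work on off-policy evaluation proves that SWITCH is minimax up to constants in multi-armed bandits [8], improves its weight transformation [12], and chooses among estimators by comparing them with confidence intervals [14, 13]. To our knowledge, none of it determines what a minimax estimator can gain from the model. Under Assumption 1 below, and as $n\to\infty$, this paper makes the following contributions:

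1. We show that an asymptotically minimax estimator can beat DR under a perfect model exactly when the context distribution is not purely atomic. The impossibility half follows from Hájek's theorem.
2. We determine the best gain for every worst-case budget, context distribution and model, with the sharp leading constant in the exponent. The Gaussian constant is correct only for purely atomic contexts.
3. We give an estimator, TRUST, that attains this exponent after a screening step. In contrast, SWITCH with any deterministic sequence of thresholds has no first-order gain if its worst-case MSE is $O(1/n)$.

**Symbols and notations.** Contexts $x$ are drawn from $\mathcal D_x$ on a standard Borel space, and actions $a$ belong to a finite set. We write $z=(x,a)$. The logging and target policies are $\mu$ and $\pi$, and $\rho(z)=\pi(a|x)/\mu(a|x)$. We observe $n$ iid records $(z_i,r_i)$ under $\mu$ and estimate $v^\pi=\mathbb E_\pi[r]$. Unmarked expectations are under $\mu$.

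The mean reward is $f(z)=\mathbb E[r|z]$, the model is $\hat r(z)$, and its error is $\epsilon=f-\hat r$. Let $\mathcal X_c$ be the set of contexts that are not atoms of $\mathcal D_x$, and let $\mathbf 1_c=\mathbf 1(x\in\mathcal X_c)$. We call $\mathcal D_x$ *purely atomic* if $\mathcal D_x(\mathcal X_c)=0$ and *non-atomic* if $\mathcal D_x(\mathcal X_c)=1$.

## 2 Main results

This section states the results. All proofs are in the appendix.

### 2.1 The limit of what a perfect model can give

Given functions $R(z)$ and $\sigma(z)$, the reward class of [17] and its perfect-model subclass are

$$\mathcal R=\big\{\mathcal D(r|z): 0\le f\le R,\ \operatorname{Var}[r|z]\le\sigma^2\big\},\qquad \mathcal R_0=\{\mathcal D\in\mathcal R: f=\hat r\}.$$

Define

$$V=\mathbb E[\rho^2\sigma^2],\qquad W=\tfrac14\mathbb E[\rho^2R^2\mathbf 1_c].$$

**Assumption 1.** *The objects $\mathcal D_x,\mu,\pi,\sigma,R,\hat r$ are known and do not change with $n$. Moreover, $\pi(a|x)>0$ implies $\mu(a|x)>0$, and*

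$$0<\hat r<R,\qquad V>0,\qquad \mathbb E[\rho^2(\sigma^2+R^2)]<\infty.$$

This assumption is in force throughout. As in the minimax problem of [17], estimators may use $\mathcal D_x$, so we take

$$\hat v_{\rm DM}=\mathbb E_\pi[\hat r],\qquad \hat v_{\rm DR}=\hat v_{\rm DM}+\frac1n\sum_i\rho_i(r_i-\hat r_i).$$

Over $\mathcal R_0$, DM has no error, while the maximal MSE of DR is $V/n$.

A sequence of estimators *has budget $M$* if $\limsup_n n\sup_{\mathcal R}\mathrm{MSE}\le M$. We first record the smallest budget. This is a routine sharpening of the bounds in [7, 17].

**Proposition 1.** *We have $n\inf_{\hat v}\sup_{\mathcal R}\mathrm{MSE}(\hat v)\to M^*:=V+W$.*

For $M\ge M^*$, the object of our study is

$$F(M)=\inf\Big\{\limsup_{n\to\infty}\ n\sup_{\mathcal R_0}\mathrm{MSE}(\hat v_n)\ :\ (\hat v_n)\text{ has budget }M\Big\}.$$

Thus $F(M^*)$ is the best perfect-model guarantee of an asymptotically minimax estimator.

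**Theorem 1 (When a gain is possible).** *Let $M\ge M^*$. Then $F(M)<V$ if $M>V$, and $F(M)=V$ if $M=V$. In particular, $F(M^*)<V$ if and only if $\mathcal D_x$ is not purely atomic.*

To describe the size of the gain, let

$$\vartheta(z)=\mathbf 1_c\cdot\min\Big\{1,\ \frac{\hat r(R-\hat r)}{\sigma^2}\Big\},$$

where the minimum is $1$ if $\sigma=0$. This is the fraction of the noise variance that can be imitated by variation of the mean reward across contexts. Define

$$k(b)=b+\frac{b^2/2}{\log\frac1{1-b}-b},\qquad \kappa(\vartheta)=\max_{0\le b\le\vartheta}k(b),\qquad \widetilde V=\mathbb E\big[\rho^2\sigma^2\kappa(\vartheta)\big],$$

with $k(0)=k(1)=1$ by continuity. Then $V\le\widetilde V\le\kappa(1)V$. Numerically, $\kappa(1)\approx1.1957$, attained at $b\approx0.822$.

**Theorem 2 (Sharp exponent).** *There is a universal constant $C$ such that, for every problem satisfying Assumption 1 and every $M\ge M^*$,*

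$$\left|\log\frac{V}{F(M)}-\frac{M}{2\widetilde V}\right|\le C\sqrt{\frac MV\log\frac{2M}V}.$$

For example, suppose that $\mathcal D_x$ is non-atomic, $R$ and $\sigma$ are constant, and $\sigma\le\hat r\le R-\sigma$. Then $M^*/V=1+R^2/(4\sigma^2)$. Whatever the two policies are, as $R/\sigma\to\infty$,

$$F(M^*)=V\exp\Big\{-(c_*+o(1))\frac{R^2}{\sigma^2}\Big\},\qquad c_*=\frac1{8\kappa(1)}\approx0.1045 .$$

In a multi-armed bandit with the same $R$ and $\sigma$, we have $F(M^*)=V$.

Contexts enter Theorem 2 twice. They raise the minimax budget from $V$ to $V+W$, which makes the gain possible. They also lower the exponent below its Gaussian value $M/(2V)$. The reason is that errors of a wrong model can pass for ordinary noise. This frees the noise allowance for rare large rewards, which shift the value while giving little evidence against the model.

### 2.2 Adaptive estimation by testing the direct estimator

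The gain cannot come from a deterministic change of the importance weights.

**Proposition 2.** *Let $\hat v_n=\hat v_{\rm DM}+\frac1n\sum_i w_n(z_i)(r_i-\hat r_i)$ for deterministic functions $w_n$. If $(\hat v_n)$ has a finite budget, then $\liminf_n n\sup_{\mathcal R_0}\mathrm{MSE}\ge V$. The same holds for SWITCH and SWITCH-DR with deterministic thresholds $\tau_n$.*

We therefore switch according to the evidence against the model. Let $b(z)$ be the largest maximizer of $k$ on $[0,\vartheta(z)]$, and put

$$g(z)=\tfrac12\big(1-k'(b(z))\big).$$

This equals $1/3$ at atoms and $1/2$ where $\vartheta=1$. For $M\ge16V$, set

$$A=\sqrt M-3\sqrt V,\qquad \lambda=A/\widetilde V,\qquad y_i=\rho_i(r_i-\hat r_i)/\sqrt n,$$

$$T_\pm=\frac1\lambda\sum_{i=1}^n\log\big(1\pm\lambda y_i+g_i\lambda^2y_i^2\big)-\lambda\,\mathbb E[g\rho^2\sigma^2],\qquad T=\max(T_+,T_-).$$

For $g=1/2$, these statistics use Catoni's influence function [4]. We choose $g$ by matching a quadratic inequality to a least favorable pair of distributions. Van Parys and Zwart [16] use duality of this kind for mean estimation.

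Write $[s]_D$ for $s$ clipped to $[-D,D]$. Our estimator is

$$\hat v_{\rm TRUST}=\hat v_{\rm DM}+\begin{cases}0,&T\le A/2,\\ n^{-1/2}\big[\sum_i y_i\big]_{T+A},&T>A/2.\end{cases}$$

It returns DM unless the test rejects, and a clipped DR otherwise.

**Screening the model:** TRUST alone need not meet the budget when the model is visibly wrong. Its *screened* version spends $\lceil\sqrt n\rceil$ records on a check of the residuals, given in Appendix A.3. On the remaining records it runs TRUST if the check passes, and the asymptotically minimax estimator from Proposition 1 otherwise.

**Theorem 3.** *Let $M\ge\max(M^*,16V)$.*

*(i) For every $n$ and every distribution in $\mathcal R$,*

$$n\,\mathbb E(\hat v_{\rm TRUST}-\hat v_{\rm DM})^2\le5M\exp\Big(-\frac{A^2}{2\widetilde V}+\lambda\sqrt n\,|\mathbb E_\pi\epsilon|+\frac{\lambda^2}2\mathbb E[\rho^2\epsilon^2]\Big).$$

*(ii) Screened TRUST has budget $M$ and satisfies*

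$$\limsup_n\ n\sup_{\mathcal R_0}\mathrm{MSE}\le5Me^{-A^2/(2\widetilde V)}.$$

Part (i) shows that TRUST also follows DM under small model errors. To illustrate part (ii), take non-atomic contexts, $R=1$, $\sigma=0.05$ and $M=M^*$. Screened TRUST is then asymptotically minimax, and its limiting perfect-model risk is below $10^{-6}$ times that of DR.

The gain does have a local price. By Hájek's theorem, some nearly perfect models must incur a larger error than under DR. Our results show how large the gain can be while that error stays within the minimax level.

## 3 Conclusion

The term that makes contextual evaluation harder than multi-armed evaluation also lets an asymptotically minimax estimator profit from a perfect reward model. Under Assumption 1, we characterized when this happens and found the sharp exponent of the gain. Apart from Theorem 3(i), the results take $n\to\infty$ for a fixed problem. They do not address the finite-sample benefits of SWITCH, importance weights of infinite variance, or an unknown context distribution.

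## References

[1] T. Armstrong, P. Kline, and L. Sun. Adapting to misspecification. arXiv:2305.14265.

[2] P. J. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 1983.

[3] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24(6), 1996.

[4] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP, Probabilités et Statistiques*, 48(4), 2012.

[5] M. Dudík, J. Langford, and L. Li. Doubly robust policy evaluation and learning. In *ICML*, 2011.

[6] J. Hájek. Local asymptotic minimax and admissibility in estimation. In *Sixth Berkeley Symposium*, 1972.

[7] L. Li, R. Munos, and C. Szepesvári. Toward minimax off-policy value estimation. In *AISTATS*, 2015.

[8] C. Ma, B. Zhu, J. Jiao, and M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

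[9] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4(1), 2003.

[10] W. Mou, M. J. Wainwright, and P. L. Bartlett. Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

[11] J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 1997.

[12] Y. Su, M. Dimakopoulou, A. Krishnamurthy, and M. Dudík. Doubly robust off-policy evaluation with shrinkage. In *ICML*, 2020.

[13] Y. Su, P. Srinath, and A. Krishnamurthy. Adaptive estimator selection for off-policy evaluation. In *ICML*, 2020.

[14] P. S. Thomas and E. Brunskill. Data-efficient off-policy policy evaluation for reinforcement learning. In *ICML*, 2016.

[15] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

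[16] B. P. G. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

[17] Y.-X. Wang, A. Agarwal, and M. Dudík. Optimal and adaptive off-policy evaluation in contextual bandits. arXiv:1612.01205.

## Appendix A: Proofs

Write $Y=\rho(r-\hat r)$ and $y=Y/\sqrt n$. For an estimator $\hat v$, put

$$\Delta=\sqrt n(v^\pi-\hat v_{\rm DM})=n\,\mathbb Ey,\qquad \hat\Delta=\sqrt n(\hat v-\hat v_{\rm DM}).$$

Then $n\,\mathrm{MSE}=\mathbb E(\hat\Delta-\Delta)^2$. Also $\mathbb EY^2\le V+\mathbb E[\rho^2\epsilon^2]$, which is bounded over $\mathcal R$ because $|\epsilon|\le R$.

### A.1 Two standard tools and the propositions

The first tool is the random reward function of [11, 17].

**Lemma 1.** *Let $\mathcal D_1,\mathcal D_2\in\mathcal R$ agree at atoms, and let $Q(\cdot|z)=p(z)\mathcal D_1(\cdot|z)+(1-p(z))\mathcal D_2(\cdot|z)$ with $0\le p\le1$. Every estimator satisfies $\mathrm{MSE}_Q\le\sup_{\mathcal R}\mathrm{MSE}$.*

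*Proof.* Split $\mathcal X_c$ into $N$ cells of equal mass, and give each cell an independent uniform variable on $[0,1]$. At $z$, use $\mathcal D_1$ if the variable of its cell is at most $p(z)$, and $\mathcal D_2$ otherwise. This defines a random member of $\mathcal R$.

Unless two sampled contexts share a cell, the rewards are conditionally independent with laws $Q(\cdot|z_i)$. The marginal law of the data is thus within $n^2/N$ of its law under $Q$ in total variation. The random value has mean $v^\pi(Q)$ and variance at most

$$\sum_{\text{cells}}\mathbb E[\rho R;\text{cell}]^2\le\mathbb E[\rho^2R^2]/N.$$

As $N\to\infty$, the average risk for the loss $\min\{(\hat v-v^\pi)^2,K\}$ therefore converges to the corresponding risk under $Q$. Now let $K\to\infty$. ∎

**Lemma 2.** *Let $0<\bar r<R$ and $s\ge0$ be functions with $I=\mathbb E[\rho^2s^2]\in(0,\infty)$. Under $Q_\tau$, let $r=\bar r\pm s$ with probabilities $(1\pm e_\tau)/2$, where*

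$$e_\tau=[\tau\rho s]_{\min\{1/2,\ \bar r/s,\ (R-\bar r)/s\}}.$$

*Every estimator sequence has $\liminf_n n\sup_\tau\mathrm{MSE}_{Q_\tau}\ge I$. If $\limsup_n n\sup_\tau\mathrm{MSE}_{Q_\tau}\le I$, then $\liminf_n n\,\mathrm{MSE}_{Q_0}\ge I$.*

*Proof.* By dominated convergence, the family is differentiable in quadratic mean at $0$, with score $\rho(r-\bar r)$ and information $I$. Likewise, the value has derivative $\dot v=I$ at $0$.

For such a one-parameter family, Hájek's theorem ([6]; [15, Section 8.7]) says that the local asymptotic minimax risk under squared loss is at least $\dot v^2/I$. It also says that a sequence attaining this bound has $\sqrt n(\hat v_n-v^\pi)\Rightarrow N(0,\dot v^2/I)$ at $\tau=0$. Fatou's lemma gives the last claim. ∎

*Proof of Proposition 1.* Apply Lemma 2 with $\bar r=R/2$ and $s^2=\sigma^2+\mathbf 1_cR^2/4$, so that $I=V+W$. At atoms, $Q_\tau$ satisfies the constraints of $\mathcal R$. Elsewhere it is a mixture of the two laws on $\{R/2\pm s\}$ with means $0$ and $R$, each of variance $\sigma^2$. Lemma 1 gives the lower bound.

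For the upper bound, set aside $m=\lceil\sqrt n\rceil$ records. If $x$ is an atom and $z$ occurs $N_z\ge1$ times among them, let $\tilde r(z)$ be its average reward, projected onto $[0,R]$. Otherwise let $\tilde r(z)=R/2$.

At an atom, the expected squared error is at most $\mathbb E\min(R^2,\sigma^2/N_z)$, where the minimum is read as $R^2$ if $N_z=0$. This tends to zero. By dominated convergence, averaging over both the records and a fresh $z$,

$$\sup_{\mathcal R}\ \mathbb E\big[\rho^2(\tilde r-f)^2(1-\mathbf 1_c)\big]\to0.\tag{1}$$

DR with model $\tilde r$, run on the other records, has MSE at most $(V+W+o(1))/(n-m)$. ∎

*Proof of Proposition 2.* Take $\epsilon=\min(\hat r,R-\hat r)\operatorname{sign}(w_n-\rho)$. The bias is then $\mathbb E[|w_n-\rho|\min(\hat r,R-\hat r)]$. It must tend to zero, so $w_n\to\rho$ in probability.

Under a perfect model with variance $\sigma^2$, we have $n\,\mathrm{MSE}\ge\mathbb E[w_n^2\sigma^2]$, and Fatou's lemma applies. SWITCH and SWITCH-DR have the same bias, and the same variance conditional on $z_1,\dots,z_n$, as the case $w_n=\rho\mathbf 1(\rho\le\tau_n)$. ∎

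### A.2 The quadratic inequality

For $0<b<1$, put

$$q=\frac1{1-b},\qquad L=\log q-b,\qquad u=\frac{2L}b.$$

Direct calculation, using $dL/db=q-1$, gives

$$k(b)=b+\frac bu=b+\frac{2L}{u^2},\qquad \frac{1-k'(b)}2=\frac{q-1-u}{u^2}.\tag{2}$$

Since $k(b)=1+b/3+O(b^2)$ and $k(1)=1$, the largest maximizer $b=b(\vartheta)$ lies in $(0,1)$ whenever $\vartheta>0$. It is nondecreasing in $\vartheta$, hence measurable. In particular, $q\le\bar q:=1/(1-b(1))$, a universal constant.

Set $h=(u-\log q)/u^2$ at this maximizer, and $h=1/6$ if $\vartheta=0$.

**Lemma 3.** *For every $\vartheta\in[0,1]$, we have $1/3\le g\le1/2$ and $0<h\le1/4$, and*

$$\log(1+t+gt^2)\ge t-ht^2\quad\text{for all }t\in\mathbb R,\tag{3}$$

$$g+h+(\tfrac12-g)\vartheta=\kappa(\vartheta)/2.\tag{4}$$

*In particular, $1\le\kappa\le3/2$.*

*Proof.* Let $D(t)=\log(1+t+gt^2)-t+ht^2$. Then

$$(1+t+gt^2)D'(t)=t\big[(2g+2h-1)+(2h-g)t+2ght^2\big].\tag{5}$$

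If $\vartheta=0$, then $g=1/3$, the right side is $t^3/9$, and all claims follow.

Let $\vartheta>0$. The logarithmic mean lies between the geometric and arithmetic means, so $\sqrt{1-b}<b/\log q<1-b/2$. Since $1+u/2=(\log q)/b$, these inequalities say that $(1+u/2)^2<q$ and $u>\log q$. Hence $g>1/4$ and $h>0$, and $D$ is defined on all of $\mathbb R$.

By (2), $1+u+gu^2=q$. This gives $D(u)=D(0)=0$ and $uD'(u)=ub-2L=0$. By Rolle's theorem, the cubic (5) has three roots $0<t_1<u$. Its leading coefficient is positive, so $D$ is minimized at $0$ and $u$. This proves (3).

The sum and product of $t_1$ and $u$ are positive. Thus $g>2h$ and $2g+2h>1$, which give $g>1/3$. Optimality of $b$ gives $k'(b)\ge0$ and $k'(b)(\vartheta-b)=0$. Therefore $g\le1/2$ and $h\le1/4$, and the left side of (4) equals

$$\frac b2+g(1-b)+h=\frac b2+\frac{ub-L}{u^2}=\frac b2+\frac L{u^2}=\frac{k(b)}2.\qquad∎$$

### A.3 The screening step

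Use the first $m=\lceil\sqrt n\rceil$ records, and let $\tilde r$ be as in (1). Define

$$\varphi(z,t)=\begin{cases}0,&x\notin\mathcal X_c,\\ (R-2\hat r)t,&x\in\mathcal X_c,\ \vartheta<1,\\ t^2-(|t|-R)_+^2-\sigma^2,&\vartheta=1.\end{cases}$$

For each of the two functions $c=1$ and $c=\frac12-g$, let

$$\hat\Gamma_c=\mathbb E_z\big[c\rho^2(\tilde r-\hat r)^2(1-\mathbf 1_c)\big]+\frac1m\sum_{i\le m}c_i\rho_i^2\varphi(z_i,r_i-\hat r_i),$$

$$\Gamma_c=\mathbb E\big[c\rho^2\epsilon^2(1-\mathbf 1_c)\big]+\mathbb E\big[c\rho^2\varphi(z,r-\hat r)\big].$$

The summands are bounded in absolute value by $2\rho R|Y|+\rho^2\sigma^2$. They are uniformly integrable over $\mathcal R$ by Cauchy–Schwarz, because the law of $z$ is fixed and $\mathbb EY^2$ is bounded. The weak law of large numbers therefore holds uniformly over $\mathcal R$. Together with (1), it gives a sequence $\eta_n\to0$ such that, for both choices of $c$,

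$$\sup_{\mathcal R}\mathbb P(|\hat\Gamma_c-\Gamma_c|>\eta_n)\to0.$$

The check *passes* if both statistics $\hat\Gamma_c$ are at most $2\eta_n$. Define

$$\mathcal N_n=\Big\{\mathcal D\in\mathcal R:\ \mathbb E[c\rho^2\epsilon^2]\le\mathbb E[c\rho^2\sigma^2\vartheta]+3\eta_n\text{ for both choices of }c\Big\}.$$

Since $\sigma^2\vartheta\le\min(\sigma^2,\mathbf 1_cR^2/4)$, every member of $\mathcal N_n$ satisfies

$$\mathbb EY^2\le V+\min(V,W)+3\eta_n.\tag{6}$$

Removing $m=o(n)$ records changes none of our limits. We therefore continue to write $n$ for the number of remaining records.

**Lemma 4.** *Let $M\ge M^*$. Suppose an estimator sequence has $n\sup_{\mathcal R}\mathrm{MSE}=O(1)$ and $\limsup_n n\sup_{\mathcal N_n}\mathrm{MSE}\le M$. Then its screened version has budget $M$, and screening does not increase $\limsup_n n\sup_{\mathcal R_0}\mathrm{MSE}$.*

*Proof.* We claim that

$$\mathbb E[c\rho^2(\epsilon^2-\sigma^2\vartheta)]\le\Gamma_c\le\mathbb E[\rho^2R|\epsilon|].\tag{7}$$

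It suffices to check this conditionally on $z$.

- At atoms, $\vartheta=0$ and $\epsilon^2\le R|\epsilon|$.
- If $x\in\mathcal X_c$ and $\vartheta<1$, then $f^2\le Rf$ gives $\epsilon^2-\hat r(R-\hat r)\le(R-2\hat r)\epsilon\le R|\epsilon|$.
- If $\vartheta=1$, then $\varphi(z,\cdot)$ is convex and at most $t^2-\sigma^2$. Its conditional mean lies between $\epsilon^2-\sigma^2$ and $\epsilon^2$.

By (7), the probability $p$ of passing tends to one uniformly on $\mathcal R_0$, and to zero uniformly outside $\mathcal N_n$. The check is independent of the remaining records. The screened risk is thus $p$ times the given estimator's risk plus $1-p$ times a risk of at most $(M^*+o(1))/n$. Both conclusions follow. ∎

### A.4 Proof of Theorem 1

If $M=V$, apply Lemma 2 with $\bar r=\hat r$ and $s=\sigma$. The family lies in $\mathcal R$ and $Q_0\in\mathcal R_0$, so $F(V)\ge V$. The reverse inequality holds because $\mathcal R_0\subset\mathcal R$.

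Now let $M>V$. Put $d=(M-V)/2$ and $K=M+3\eta_n$. By (6), $n\,\mathbb Ey^2\le K$ on $\mathcal N_n$. Define

$$\chi(y)=\frac y{1+y^2/K},\qquad S=\sum_i\chi(y_i),\qquad U=\sum_iy_i\chi(y_i),\qquad \zeta=\frac{d^2}{32K^{3/2}},$$

and use the estimator

$$\hat\Delta=\operatorname{sign}(S)\big(|S|-\zeta\,\mathbf 1(U\le V+d)\big)_+.$$

*Worst-case risk.* We have $y-\chi=y^2\chi/K$. By Cauchy–Schwarz, the squared bias of $S$ is at most $(n\mathbb Ey^2)(n\mathbb E[y^2\chi^2])/K^2$. Its variance is at most $n\mathbb E\chi^2$. Since $\chi^2\le\min(y^2,K/4)$, the risks of $S$ and $\hat\Delta$ are bounded over $\mathcal R$. On $\mathcal N_n$, the same bounds give

$$\mathbb E(S-\Delta)^2\le n\,\mathbb E[\chi^2(1+y^2/K)]=\mathbb EU.\tag{8}$$

Let $s=K-\mathbb EU$. On $\mathcal N_n$,

$$s\ge n\,\mathbb E[y^2-y\chi]\ge n\,\mathbb E[(y\chi)^2]/K,$$

and $s>0$. For a sum $U$ of independent nonnegative variables $X_i$, one has $\mathbb P(U\le\mathbb EU-t)\le\exp(-t^2/(2\sum_i\mathbb EX_i^2))$ [9]. If $s\le d/2$, then $V+d\le\mathbb EU-d/2$, so

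$$\mathbb P(U\le V+d)^{1/2}\le e^{-d^2/(16Ks)}\le16Ks/d^2.$$

If $s>d/2$, the last expression exceeds one and is still an upper bound. Hence, on $\mathcal N_n$,

$$\|\hat\Delta-\Delta\|_2\le\sqrt{K-s}+\frac{s}{2\sqrt K}\le\sqrt K.$$

Lemma 4 therefore applies.

*Perfect-model risk.* On $\mathcal R_0$, (8) gives

$$\mathbb E\hat\Delta^2\le\mathbb ES^2\le\mathbb EU\le n\,\mathbb Ey^2\le V.$$

Suppose $\mathbb E\hat\Delta^2\to V$ along some subsequence of sample sizes and distributions in $\mathcal R_0$. Then $n\mathbb Ey^2\to V$ and

$$n\,\mathbb E\frac{y^4}{K+y^2}=n\,\mathbb Ey^2-\mathbb EU\to0.$$

This implies Lindeberg's condition. Consequently $\sum_iy_i\Rightarrow N(0,V)$, while $\max_i|y_i|\to0$ and $\sum_iy_i^2\to V$ in probability. It follows that $S\Rightarrow N(0,V)$ and $\mathbb P(U\le V+d)\to1$. But

$$\mathbb E\hat\Delta^2\le V-\zeta^2\,\mathbb P(|S|\ge\zeta,\ U\le V+d),$$

and the subtracted term has a positive limit. This contradiction proves $F(M)<V$.

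Finally, $R>0$ and $\mathbb E[\rho|x]=1$, so $W>0$ exactly when $\mathcal D_x(\mathcal X_c)>0$. ∎

### A.5 Proof of Theorem 3

Rescale rewards so that $V=1$. Then $A=\sqrt M-3\ge1$ and $1/\lambda\le3/2$.

*Part (i).* By independence, $1+t\le e^t$ and $g\le1/2$,

$$\mathbb Ee^{\lambda T_\pm}\le\exp\big(\lambda|\Delta|+\lambda^2\mathbb E[\rho^2\epsilon^2]/2\big).$$

If $T=A/2+t$ with $t>0$, then

$$|\hat\Delta|\le\tfrac32A+t\le(\tfrac32A+1/\lambda)e^{\lambda t/2}\le\tfrac32\sqrt M\,e^{\lambda t/2}.$$

Otherwise $\hat\Delta=0$. In both cases,

$$\hat\Delta^2\le\tfrac94Me^{-\lambda A/2}\big(e^{\lambda T_+}+e^{\lambda T_-}\big).$$

Taking expectations proves (i), since $\lambda A=A^2/\widetilde V$ and $\Delta=\sqrt n\,\mathbb E_\pi\epsilon$.

*Part (ii).* It suffices to verify the hypotheses of Lemma 4. We treat $\Delta\ge0$. The other case is identical with $T_-$ in place of $T_+$.

We first bound the mean of $T_+$. Let $\phi(t)=t-\log(1+t+gt^2)$. Then $\phi(0)=\phi'(0)=0$ and $\phi''(0)=1-2g$. Uniformly in $g\in[1/3,1/2]$, we have $|\phi''(t)-\phi''(0)|\le C\min(1,|t|)$. Also,

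$$\phi(\alpha+\beta)=\phi(\alpha)+\phi(\beta)+\int_0^\alpha\!\!\int_0^\beta\phi''(s+t)\,dt\,ds.$$

Bounding $\phi(\beta)$ by (3), and writing $\omega=|\alpha|+|\beta|$, we obtain

$$\phi(\alpha+\beta)\le(\tfrac12-g)\alpha^2+(1-2g)\alpha\beta+h\beta^2+C|\alpha|\,\omega\min(1,\omega).$$

Take $\alpha=\lambda\rho\epsilon/\sqrt n$ and $\beta=\lambda\rho(r-f)/\sqrt n$. The cross term has mean zero. By Cauchy–Schwarz, $n$ times the mean of the last term is at most

$$C\lambda\,(n\mathbb E\omega^2)^{1/2}\,\big(\mathbb E[\rho^2R^2\min(1,\omega)^2]\big)^{1/2}.$$

This tends to zero uniformly over $\mathcal R$, because $n\mathbb E\omega^2$ is bounded and $\rho^2R^2$ is a fixed integrable function. Therefore

$$\mathbb ET_+\ge\Delta-\lambda\,\mathbb E\big[\rho^2\big((g+h)\sigma^2+(\tfrac12-g)\epsilon^2\big)\big]-o(1).\tag{9}$$

On $\mathcal N_n$, identity (4) turns this into

$$\mathbb ET_+\ge\Delta-\lambda\widetilde V/2-o(1)=\Delta-A/2-o(1).\tag{10}$$

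The function $\log(1+t+gt^2)$ has Lipschitz constant $2g/\sqrt{4g-1}\le2/\sqrt3$. Hence $\operatorname{Var}T_+\le\frac43\mathbb EY^2$. On $\mathcal N_n$, this is at most $8/3+o(1)$ by (6).

Now fix a distribution in $\mathcal N_n$, with $n$ large. On the event $T\le A/2$, the squared error is $\Delta^2$. If $\Delta=A+t$ with $t\ge2$, then (10) and Chebyshev's inequality bound the probability of this event by $3/t^2$. Its contribution to the risk is therefore at most $(A+2)^2$ for every $\Delta\ge0$.

On the event $T>A/2$, the definition of clipping and (10) give

$$|\hat\Delta-\Delta|\le\max\Big\{\Big|\sum_iy_i-\Delta\Big|,\ (\Delta-T_+-A)_+\Big\}\le\max\Big\{\Big|\sum_iy_i-\Delta\Big|,\ |T_+-\mathbb ET_+|\Big\}.$$

This event contributes at most $\frac73\mathbb EY^2<5$. The total is at most $(\sqrt M-1)^2+5\le M$.

Over all of $\mathcal R$, (9) gives $\mathbb ET_+\ge\Delta-O(1)$, and the variances remain bounded. The same two arguments then give a risk of $O(1)$. Lemma 4 and part (i) finish the proof. ∎

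### A.6 Proof of Theorem 2

Again take $V=1$, so that $M\ge1$. For $M\ge16$, Theorem 3 gives

$$\log\frac1{F(M)}\ge\frac{(\sqrt M-3)^2}{2\widetilde V}-\log(5M)\ge\frac M{2\widetilde V}-C\sqrt M.$$

For $M<16$, the final bound follows from $F(M)\le1$ after enlarging $C$.

For the other direction, we construct a perfect-model law $P$ and a nearby law $Q$ with a different value. We then use a change of measure in the manner of [3].

*Construction.* Let $Z_j$ be the set where $\rho,\sigma,\hat r$ and $R-\hat r$ all lie in $[1/j,j]$. Then $\widetilde V_j:=\mathbb E[\rho^2\sigma^2\kappa;Z_j]$ increases to $\widetilde V$. Fix $j\ge2$ with $\widetilde V_j>0$, and put

$$\gamma=1-\frac1j,\qquad \lambda_j=\frac{\sqrt M+2}{\gamma\widetilde V_j},\qquad t(z)=\frac{\lambda_j\rho\sigma}{\sqrt n}.$$

Outside $Z_j$, both laws have $r=\hat r$. On $Z_j$, write $r=\hat r+\gamma\sigma\xi$. All remainders below are uniform on $Z_j$ as $n\to\infty$.

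At atoms, let $\xi\in\{-1,1\}$ have mean $0$ under $P$ and mean $t$ under $Q$.

At other points of $Z_j$, take $b,q,L,u$ from Appendix A.2. Here $b$ is bounded away from $0$ and $1$. Set

$$\xi_-=-\sqrt{\frac{b\hat r}{R-\hat r}},\qquad \xi_+=\sqrt{\frac{b(R-\hat r)}{\hat r}}.$$

Since $b\sigma^2\le\hat r(R-\hat r)$, both $\hat r+\sigma\xi_\pm$ lie in $[0,R]$. Let $\nu_e$ be the law on $\{\xi_-,\xi_+\}$ with mean $e$. Then $\nu_0$ has variance $b$, and $d\nu_e/d\nu_0=1+e\xi/b$. Define

$$J=\frac ut,\qquad p_1=\frac{t^2}{u^2},\qquad p_0=\frac{p_1}q,\qquad e_0=-\frac{p_0J}{1-p_0},$$

and let the laws of $\xi$ be

$$P=(1-p_0)\nu_{e_0}+p_0\delta_J,\qquad Q=(1-p_1)\nu_{e_0+tb}+p_1\delta_J.$$

*Membership.* At atoms, both laws meet their constraints for large $n$. Elsewhere, $\xi$ has mean $0$ and variance $b+(1-b)+O(t)$ under $P$. Since $\gamma<1$, we have $P\in\mathcal R_0$ for large $n$.

The law $Q$ is a mixture of the two laws $(1-p_1)\delta_{\xi_\pm}+p_1\delta_J$. They have means $\xi_\pm+O(t)$ and variances $1+O(t)$. Again because $\gamma<1$, both give rewards satisfying the constraints of $\mathcal R$ for large $n$. Hence Lemma 1 applies to $Q$.

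*Separation.* At non-atoms, (2) gives

$$\mathbb E_Q[\xi|z]=tb+(p_1-p_0)J+O(t^3)=t\kappa+O(t^3).$$

At atoms the mean is also $t\kappa$, since $\kappa=1$. Thus $\Delta(Q)\to\gamma\lambda_j\widetilde V_j=\sqrt M+2$.

Take any estimator with budget $M$, and let $E=\{|\hat\Delta|\ge1\}$. Lemma 1 and Markov's inequality give

$$\liminf_nQ^n(E)\ge1-\frac M{(\sqrt M+1)^2}\ge\frac1{2\sqrt M}.\tag{11}$$

*Divergence.* Let $\ell=dQ/dP$ and fix $0<s\le1$. At non-atoms,

$$\begin{aligned}\mathbb E_Q[\ell^s|z]&=p_1q^s+\frac{(1-p_1)^{1+s}}{(1-p_0)^s}\Big(1+\frac{s(1+s)}2t^2b+O(t^3)\Big)\\&=1+t^2\Big[\frac{s(1+s)b}2+\frac{q^s-1-sb}{u^2}\Big]+O(t^3).\end{aligned}$$

Taylor's theorem gives $q^s-1-sb\le sL+\frac12s^2q\log^2q$. Also $\log q<u$, by the proof of Lemma 3. By (2), the bracket is therefore at most $s\kappa/2+s^2\bar q$. At atoms the bracket is $s(1+s)/2$, which obeys the same bound. Consequently,

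$$\limsup_n\ n\log\mathbb E_Q\ell^s\le\lambda_j^2\big(s\widetilde V_j/2+s^2\bar q\big).\tag{12}$$

*Conclusion.* By Hölder's inequality,

$$n\,\mathrm{MSE}_P\ge P^n(E)\ge Q^n(E)^{1+1/s}\,(\mathbb E_Q\ell^s)^{-n/s}.$$

Insert (11) and (12), take the infimum over estimators, and let $j\to\infty$. Since $\widetilde V\ge1$, this gives

$$\log\frac1{F(M)}\le\frac{(\sqrt M+2)^2}{2\widetilde V}+s\bar q(\sqrt M+2)^2+\Big(1+\frac1s\Big)\log(2\sqrt M).$$

Choose $s=\sqrt{\log(2M)/M}\le1$. The right side is then at most $M/(2\widetilde V)+C\sqrt{M\log(2M)}$ for a universal constant $C$. ∎
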